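# First Order Transitions in Learning with Many Outliers: Exact Thresholds for Soft and Hard Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a rigorous solution of the outlier model of Dietrich and Opper when the fraction $\rho$ of informative examples is small. Soft selection learns from order $\rho^{-2}$ examples per dimension, and its limiting free energy is explicit. Its errors undergo a first order transition in this limit if and only if the cluster parameter $\gamma$ exceeds 1. For $\gamma>4$ there is a second transition, and replica symmetry is broken between the two. Hard selection needs $\rho^{-3+o(1)}$ examples per dimension and has an all-or-nothing transition, which we locate with its exact constant. Contrary to the replica prediction, it tolerates any fraction of outliers when enough data are available.

## 1 Introduction

A learner whose examples are mostly outliers must decide which of them to trust. Dietrich and Opper [1] introduced a simple model of this situation and compared two strategies. *Soft selection* weights each example by the probability that it is informative, and *hard selection* keeps or discards it. A replica symmetric calculation, whose stability was not examined, led them to two predictions. The errors of both methods should jump when outliers become numerous. Beyond a critical fraction of outliers, hard selection should fail even with unlimited data.

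Several related problems have since been treated rigorously. The Bayes optimal error is covered by the theory of rank one matrix estimation [2], but neither strategy is Bayes optimal. Replica symmetric formulas for nonconvex estimators have been proved under a stability condition [3], and when there are enough data to make the landscape trivial [4]. Variational formulas are now available for the spherical perceptron with a bounded potential [5] and for Gaussian mixture classification with a convex loss [6]. Closest to our approach is the work of Montanari and Zhou [7]. They relate single-index learning from many weak examples to a spiked spherical spin glass, and state the formula for the global optimum as a conjecture. To our knowledge, no earlier work proves that either estimator of [1] has a transition, or locates it.

In this paper we do both, without any assumption on replica symmetry. For soft selection we obtain the limiting free energy (Theorem 1) and its phase diagram (Theorem 2). The jumps are already present at every sufficiently small fixed $\rho$, where a single additional example triggers them. For hard selection we find the sharp threshold and disprove the second prediction (Theorem 3).

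Section two defines the estimators, and section three derives the free energy. Section four studies the order parameters. The transitions are established and discussed in section five. The longer calculations are in the appendices.

## 2 The Learning Problem

There are $n=\alpha N$ independent examples $(\xi^\mu,S^\mu)\in\mathbb R^N\times\{\pm1\}$. Each has a uniform label and an independent hidden variable $V^\mu\in\{0,1\}$, which equals 1 with probability
$$\rho=\frac1{1+e^{\eta}} .$$
The input is Gaussian with mean $V^\mu S^\mu b$ and covariance $I/\gamma$, where $b$ is an unknown unit vector. Thus
$$x_\mu:=\sqrt\gamma\,S^\mu\xi^\mu=g_\mu+\sqrt\gamma\,V^\mu b$$
with standard Gaussian $g_\mu$. As in the calculations of [1], the learner knows $\eta$ and $\gamma$.

For an estimate $w$ (which is $J/\sqrt N$ in [1]) put
$$R=w\cdot b,\qquad Q=|w|^2,\qquad p=\gamma(Q-R^2),\qquad s=\sqrt{\gamma Q},\qquad t_\mu(w)=\sqrt\gamma\,x_\mu\cdot w-\frac{\gamma Q}2 .$$
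The two errors are
$$\Delta=Q-2R+1,\qquad \Phi=\frac1\pi\arccos\frac R{\sqrt Q}.$$

The *soft estimate* maximizes the posterior density for the prior $\mathcal N(0,I/N)$. Equivalently, it maximizes
$$\mathcal L_s(w)=-\frac Q2+\frac1N\sum_\mu U_s(t_\mu(w)),\qquad U_s(t)=\ln(1-\rho+\rho e^t).$$

*Hard selection* takes the most probable hidden variables $v\in\{0,1\}^n$. After the Gaussian integral over $w$, these maximize
$$\max_w\Big[-\frac Q2+\frac1N\sum_\mu v_\mu(t_\mu(w)-\eta)\Big]-\frac12\ln\Big(1+\frac\gamma N\sum_\mu v_\mu\Big).$$
The *hard estimate* is the posterior mean of $w$ given $v$, which is the maximizer of the bracket. It therefore maximizes
$$\mathcal L_h(w)=-\frac Q2+\frac1N\sum_\mu U_h(t_\mu(w)),\qquad U_h(t)=(t-\eta)_+,\tag{1}$$
up to an error of at most $\frac12\ln(1+\gamma\alpha)$.

"With high probability" refers to $N\to\infty$ at fixed $\eta$ and $\gamma$. The limit $\eta\to\infty$ is always taken afterwards. One sequence of examples is used for all $n$, and our statements apply to every optimizer.

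Both estimates have the form $\sqrt\gamma\sum v_\mu x_\mu/(N+\gamma\sum v_\mu)$ with $v\in[0,1]^n$. The data matrix has norm $O(\sqrt N)$ with high probability, so $Q$ is bounded by a constant depending only on $\alpha$ and $\gamma$.

## 3 Analysis by Statistical Mechanics

For $U=U_s$ or $U_h$, let $M(R,Q)$ be the maximum of $N^{-1}\sum_\mu U(t_\mu(w))$ at given $R$ and $Q$. Throughout, $Z$ is standard Gaussian and $V$ is an independent Bernoulli$(\rho)$ variable. Lemmas 1–3 are proved in Appendix A.

**Lemma 1.** *Fix $\gamma,\eta$ and upper bounds for $\alpha$ and $Q$. Then $\sup_{n,R,Q}|M-\mathbb EM|\to0$ in probability, and $\mathbb EM$ is Lipschitz in $(R,\sqrt p)$ uniformly in $N$.*

By compactness, asymptotic bounds on $\mathbb EM$ along convergent parameter sequences therefore hold for $M$, simultaneously in $n,R,Q$. We use this without further mention.

Both potentials can be written as $U(t)=\max_{0\le v\le1}[vt-U^*(v)]$. For $\zeta>0$ let
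$$U^\zeta(t)=\max_{0\le v\le 1}\,[vt+\zeta v^2/2-U^*(v)]\le U(t+\zeta/2).$$

**Lemma 2.** *For every $\zeta>0$,*
$$\mathbb EM\le\frac{s^2}{2\zeta}+\alpha\,\mathbb E\,U^\zeta\big(sZ+\gamma RV-s^2/2\big).\tag{2}$$
*In particular, for $s\ge s_1(\gamma)$,*
$$\mathbb EM\le1+\alpha\big[U(0)+e^{-s^2/200}\big].\tag{3}$$

This replica symmetric bound will confine the length of the estimates. Exact values come from a comparison with the spherical spin glass.

Let $K(q)=\sum_{k\ge0}K_kq^k$ with $K_k\ge0$ and $K'(1)<\infty$. Let $W$ be the centered Gaussian process on the unit sphere with covariance $K(u\cdot u')/N$. The zero temperature Crisanti–Sommers formula, proved by Chen and Sen [8, Theorem 1] (see also [9]), states that
$$\lim_{N\to\infty}\mathbb E\max W=\mathcal E(K):=\frac12\inf_L\Big[K'(0)L(0)+\int_0^1\Big(K''L+\frac1L\Big)dq\Big].\tag{4}$$
Here $L$ ranges over positive, nonincreasing, concave functions on $[0,1]$. The result is stated there for $\sum2^kK_k<\infty$, with an external field $\sqrt{K_1}$ in place of the linear term. Appendix A gives the routine extension.

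At fixed $R$ and $Q$ we have $t_\mu=\sqrt p\,g_\mu\cdot u+y_\mu$, where $u$ is a unit vector orthogonal to $b$. The variable
$$y_\mu=\sqrt\gamma R\,g_\mu\cdot b+\gamma RV^\mu-\gamma Q/2$$
is independent of the part of $g_\mu$ orthogonal to $b$. The next lemma therefore applies to $M$, in dimension $N-1$.

**Lemma 3.** *Let $f(z,y)$ be $A$-Lipschitz in $z$, and let the $y_\mu$ be i.i.d. and independent of the $g_\mu$. Put $X_\mu(u)=f(g_\mu\cdot u,y_\mu)-\mathbb Ef$ and $K_f(u\cdot u')=\alpha\,\mathbb EX(u)X(u')$. Suppose that $n/N\to\alpha$, $0<\delta<1/2$, $\beta>0$ and $\beta^2\mathbb EX^2\le1$. Then, with an absolute constant $C$,*
$$\limsup_N\Big|\mathbb E\max_{|u|=1}\frac1N\sum_\mu X_\mu(u)-\mathcal E(K_f)\Big|\le C\Big[\Big(\delta A+\delta\sqrt{K_f'(1)}+\frac1\beta\Big)\ln\frac1\delta+\alpha\beta^2\,\mathbb E|X|^3e^{2\beta|X|}\Big].\tag{5}$$
*Moreover $K_f'(1)=\alpha\,\mathbb E(\partial_zf)^2$. For square integrable $f,\tilde f$ with square integrable $z$-derivatives,*
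$$|\mathcal E(K_f)-\mathcal E(K_{\tilde f})|^2\le\alpha\,\mathbb E(\partial_zf-\partial_z\tilde f)^2.\tag{6}$$

For soft selection the covariance turns out to be exponential. Let $E(p)$ be the value of (4) for $K(q)=e^{p(q-1)}$. It is computed in Lemma 4. Define
$$c=\alpha\rho^2,\qquad F_c(R,Q)=-\frac Q2+c\Big(e^{\gamma R}-\frac{1+e^{\gamma Q}}2\Big)+\sqrt{ce^{\gamma Q}}\;E(p),\qquad Q\ge R^2.\tag{7}$$
Since $E(p)\le\sqrt p$, the function $F_c$ tends to $-\infty$ as $Q\to\infty$, locally uniformly in $c>0$.

**Theorem 1.** *Fix $\gamma>0$, $\varepsilon>0$ and a compact interval $I\subset(0,\infty)$. For every sufficiently large $\eta$, the following holds with high probability, simultaneously for all $n$ with $c\in I$:*
$$|\max\mathcal L_s-\max F_c|<\varepsilon .$$
*Moreover, the triple $(c,R,Q)$ of the soft estimate is within $\varepsilon$ of a triple $(c',R',Q')$ in which $(R',Q')$ maximizes $F_{c'}$.*

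The proof is in Appendix B.

## 4 The Order Parameter Equations

For $a>0$ define $\ell>0$, $m$ and $p$ by
$$\frac{\sinh\ell-\ell}{\cosh\ell-1}=\coth\frac a2-\frac2a,\qquad m=\frac{ae^\ell}{e^a-1},\qquad p=a+m.\tag{8}$$
For $0<p\le1$ put $a=0$ and $m=p$. In both cases let
$$\psi=\sqrt{me^a},\qquad\chi=\frac{e^{p/2}}\psi=\sqrt{\frac{e^m}m},\qquad h=E+\frac1\psi .$$

**Lemma 4.** *Equation (8) defines an increasing bijection $a\mapsto p$ from $(0,\infty)$ to $(1,\infty)$, along which $m$ decreases from 1. We have*
$$E(p)=\sqrt p\quad(p\le1),\qquad E(p)=\frac1\psi\Big(m+\frac{a\ell}{1-e^{-\ell}}\Big)<\sqrt p\quad(p>1).\tag{9}$$
*Furthermore:*

1. *$2E'=1/\psi$, $\;E^2\le2\ln(1+p)$ and $h\ge2$.*
2. *On $[1,\infty)$ the functions $\chi$ and $h$ increase, $1\le\psi\le e^{(p-1)/2}$, and $E\ge2-e^{-(p-1)/2}$.*
3. *$\ell\ge2\tanh(a/4)$.*

The proof is in Appendix C. The branch $p\le1$ is replica symmetric, and the branch $p>1$ has one step of replica symmetry breaking.

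Put $\theta=\ln c+\gamma R^2$ and $T=e^{(\theta+p)/2}=\sqrt{ce^{\gamma Q}}$. Then
$$F_c=-\frac{R^2}2+c\Big(e^{\gamma R}-\frac12\Big)+G(\theta,p),\qquad G=-\frac p{2\gamma}-\frac{T^2}2+TE(p).$$
A maximizer of $G(\theta,\cdot)$ has $p>0$, because $E'(0+)=\infty$. Since $\partial_pG=\frac T2[h-T-1/(\gamma T)]$, it satisfies
$$T+\frac1{\gamma T}=h(p).\tag{10}$$
With $\lambda=\gamma T/\psi=\gamma e^{\theta/2}\chi$, this gives
$$2\gamma\,\partial_\theta G=1-\lambda,\qquad2\gamma G=1-p+\lambda(E\psi-1).\tag{11}$$
For $p\le1$, equation (10) says that $\nu=T\sqrt p$ and $z=1/\lambda$ are the two roots of
$$X^2-(1+p)X+p/\gamma=0,\tag{12}$$
with ratio $\nu/z=\gamma T^2$.

At a maximizer of $F_c$, stationarity in $R$ gives
$$\gamma ce^{\gamma R}=\lambda R,\qquad\text{equivalently}\qquad Re^{-\gamma R(1-R)}=T\psi e^{-p}.\tag{13}$$
At such a point
$$c\,\partial_c\Big(F_c+\frac c2\Big)=\frac1{2\gamma}+\frac c2\,j(R),\qquad j(R)=\Big(2-\frac1R\Big)e^{\gamma R}.\tag{14}$$

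For $\gamma>1$ let $T_\pm=1\pm\sqrt{1-1/\gamma}$. These are the roots of $T+1/(\gamma T)=2$. Since $h\ge2$, equation (10) has no solution with $T_-<T<T_+$. We call a maximizer *short* if $T\le T_-$ and *long* if $T\ge T_+$.

**Lemma 5.** *Let $\gamma>1$, and consider maximizers of $G(\theta,\cdot)$.*

1. *A short maximizer has $p<1$ and $1/T_+<\lambda<1$.*
2. *If a short $p$ and a long $p'$ are maximizers for the same $\theta$, then $\lambda'<\lambda$.*
3. *If $p$ is a long maximizer for $\theta$, and $p'$ is a maximizer for some $\theta'>\theta$, then $p'\le p$.*

*Proof.* (1) Suppose that $p\ge1$ and $T\le T_-<\gamma^{-1/2}$. A small increase of $p$ raises $h$ and lowers $T+1/(\gamma T)$, so it raises $G$. Hence $p<1$, and $z$ is the larger root of (12). That polynomial is negative at 1 and equals $(1-p)(T_+-1/\gamma)>0$ at $T_+$. Thus $1<z<T_+$.

(2) We have $p'-p=2\ln(T'/T)\ge4\,\mathrm{artanh}(T_+-1)$. Suppose that $\lambda'\ge\lambda$. Since $\chi$ is decreasing in $m\in(0,1]$, this means $m'\le p$. Hence $p'>1$ and $a'\ge p'-p$. By Lemma 4(3),
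$$\frac{\ell'}{1-e^{-\ell'}}>1+\frac{\ell'}2\ge1+\tanh\frac{a'}4\ge T_+>\frac1\lambda .$$
Using (11), (9) and $E(p')\psi(p')\ge1$, we obtain
$$2\gamma G(\theta,p')\ge(1-m')(1-\lambda)+a'\Big(\frac{\lambda\ell'}{1-e^{-\ell'}}-1\Big)>(1-p)(1-\lambda)=2\gamma G(\theta,p),$$
which is a contradiction.

(3) Let $p'>p$ and $T_0=e^{\theta/2}$. Up to a term independent of $T_0$, the ratio $[G(\theta,p')-G(\theta,p)]/T_0$ equals
$$-\frac{p'-p}{2\gamma T_0}-\frac{T_0}2(e^{p'}-e^p).$$
This is strictly decreasing in $T_0$ once $\gamma T_0^2e^p\ge1$, which holds at $\theta$. The ratio is nonpositive at $\theta$, so it is negative at $\theta'$. ∎

**Lemma 6.** *Every maximizer of $F_c$ has $0<R<1$, and $(R,Q)\to(1,1)$ as $c\to\infty$. For $\gamma>1$:*

1. *A short maximizer has $R<1/\gamma$ and $R<Q$.*
2. *A long maximizer with $p\le1$ has $R>1-1/\gamma$.*
3. *Every maximizer has $\gamma R(1-R)\le1$.*

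*Proof.* By (10) and Lemma 4, $T\psi e^{-p}<(1+E\psi)e^{-p}\le1$. So (13) gives $0<R<1$. As $c\to\infty$, the inequality $\sqrt c\,e^{p/2}\le T<h(p)$ forces $p\to0$ and $z\to0$. Then $\nu\to1$ by (12), and $R\to1$ by (13).

(1) Vary $R$ while keeping $T/\sqrt p$ fixed. Then $G$ is a constant multiple of $p$, and $\ln p-p-\theta$ is constant. So $p$ is increasing and strictly convex in $\theta$. The multiple is positive, since $\partial_\theta G>0$ by (11). By (11) and (13), the second derivative of $F_c$ along this curve exceeds
$$-1+\gamma^2ce^{\gamma R}+(1-\lambda)=\lambda(\gamma R-1).$$
Hence $\gamma R<1$. Next, $\nu=p/(\gamma z)<Q$, so (13) gives $Re^{-\gamma R}=\nu e^{-\gamma Q}<Qe^{-\gamma Q}$. Together with $\gamma R<1$, this implies $R<Q$.

(2) Here $\nu$ is the larger root of (12), so $\nu>1$. By (13), $\gamma R(1-R)<1+\ln R\le R$.

(3) Only the case $p\ge1$ remains. At fixed $Q$, the derivative $\partial_RF_c$ has the sign of $\ln[ce^{\gamma R}\psi/(RT)]$. Up to a constant, this logarithm equals
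$$\gamma R-\gamma R^2/2-\ln R-\ln\chi(\gamma Q-\gamma R^2).$$
It vanishes at the maximizer. If $\gamma R(1-R)>1$, it is negative just to the left, because $\chi$ increases on $[1,\infty)$. This contradicts maximality. ∎

Finally, $j'(R)=R^{-2}e^{\gamma R}[1-\gamma R(1-2R)]$, and $j$ changes sign at $1/2$. So $j$ is strictly increasing on the set of values allowed by Lemma 6(3).

## 5 Results and Discussion

### 5.1 Soft Selection

**Theorem 2.**

**(a)** *If $\gamma\le1$, then $F_c$ has a unique maximizer for every $c$. It is continuous in $c$ and has $p\le1$.*

**(b)** *If $\gamma>1$, there is a $c_1>0$ such that all maximizers are short for $c<c_1$ and long for $c>c_1$. At $c_1$ both kinds occur, and $\max F_c$ has a kink. There, any short $(R,Q)$ and any long $(R',Q')$ satisfy*
$$R'>R,\qquad Q'-Q\ge\frac4\gamma\,\mathrm{arcosh}\sqrt\gamma,\qquad(\Phi',\Delta')\ne(\Phi,\Delta).$$

**(c)** *If $\gamma>4$, put $R_\pm=\frac12(1\pm\sqrt{1-4/\gamma})$. There is a $c_2$ with $c_1<4e^{-3\gamma}<c_2$ such that all maximizers have $R\le R_-$ for $c<c_2$ and $R\ge R_+$ for $c>c_2$. At $c_2$ both kinds occur, $\max F_c$ has a second kink, and both errors drop:*
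$$\Delta-\Delta'\ge\sqrt{1-4/\gamma},\qquad\tan\pi\Phi'\le\frac{R_-}{R_+}\tan\pi\Phi .$$
*For $c_1<c<c_2$, every maximizer has $p>1$, so replica symmetry is broken.*

*Proof.* (a) With $y=T/\sqrt p$ we have
$$G\le-\frac p2\Big[(1-y)^2+\frac1\gamma-1\Big],$$
with equality exactly when $p\le1$. At fixed $\theta$, each $p>1$ has the same $y$ as some $p<1$. Hence maximizers have $p\le1$.

By (12), $(1-\nu)(1-z)\ge0$ and $\nu+z\le2$. So $(\nu,z)$ lies on the curve $\nu+z=1+\gamma\nu z$ in $(0,1]^2$. Traverse it with $\nu$ nondecreasing and $z$ nonincreasing; for $\gamma=1$ it consists of two edges of the square. Along it,
$$d\ln(\nu e^{-p})=(1-p)\,d\nu/\nu-\gamma\nu\,dz,$$
so $\nu e^{-p}$ strictly increases. The function $Re^{-\gamma R(1-R)}$ increases on $(0,1)$. By (13), both $R$ and $c=Re^{-\gamma R}/(\gamma z)$ therefore increase strictly. This proves uniqueness, and continuity follows by compactness.

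For (b) and (c) we use a crossing argument. Suppose that the maximizers of a one-parameter family fall into two classes separated by a gap. Suppose also that, wherever both occur, the derivative in the parameter is strictly larger on the second class. By compactness, only the first class occurs just before such a point, and only the second just after it. The parameter sets of the two classes are closed and cover the line. Hence, if both are nonempty, there is exactly one coexistence point. The first class occurs below it, the second above it, and the maximum has a kink there.

(b) By (11) and Lemma 5(2), the argument applies to $G$ with parameter $\theta$. Now let a short and a long maximizer of $F_c$ coexist. Then $\theta\le\theta'$, so $R\le R'$. Equality would give $\lambda=\lambda'$ by (13), contradicting Lemma 5(2). Thus $R<R'$, and by (14) the argument applies to $F_c$.

Both classes occur. For $c\ge1$ we have $T\ge1$, so all maximizers are long. On the other hand, a long maximizer has $\gamma Q\ge\ln(1/c)$ and
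$$F_c\le-Q/2+ce^\gamma+\ln(1+\gamma Q).$$
For small $c$ this is less than $F_c(0,0)=0$.

The jump of $Q$ is at least $(2/\gamma)\ln(T_+/T_-)$, which is the stated bound. If $\Phi'=\Phi$, then $\cos\pi\Phi<\sqrt Q<\sqrt{Q'}$ by Lemma 6(1). Since $\Delta=Q-2\sqrt Q\cos\pi\Phi+1$, it follows that $\Delta'>\Delta$.

(c) Lemma 6(3) excludes $R_-<R<R_+$. Both classes occur, by (b) and Lemma 6. So (14) and the crossing argument give $c_2$.

Take $c=4e^{-3\gamma}$. At $R=0$ and $p=3\gamma$, Lemma 4 gives $F_c+c/2\ge2E(3\gamma)-7/2>0.49$. A short maximizer would have $T^2\le ce^{5/4}$ and $F_c+c/2\le ec+T<0.01$. So all maximizers are long, and $p>2\gamma-\ln4>6$. By (10), (13) and Lemma 6(3),
$$R\le e^{1-p}(1+E\psi)\le e^{1-p}+\sqrt p\,e^{(1-p)/2}<\tfrac12 .$$
Hence $c_1<4e^{-3\gamma}<c_2$.

Between the transitions, Lemma 6(2) gives $p>1$. At $c_2$, Lemma 5(3) gives $p'\le p$. The bounds on the errors now follow from $\Delta=(1-R)^2+p/\gamma$ and $\tan\pi\Phi=\sqrt{p/\gamma}/R$. ∎

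The jumps do not require the limit $\eta\to\infty$.

**Corollary.** *Let $i=1$ and $\gamma>1$, or $i=2$ and $\gamma>4$. Fix $\varepsilon>0$ and then any sufficiently large $\eta$. With high probability there is an $n$ with $|n\rho^2/N-c_i|<\varepsilon$ and the following property. The soft estimates from $n$ and $n+1$ examples have order parameters within $\varepsilon$ of maximizers of $F_{c_i}$ of the first and second kind, respectively.*

*Proof.* Choose $\varepsilon'<\varepsilon$ so that, for $|c-c_i|\le2\varepsilon'$, every maximizer is within $\varepsilon/2$ of a maximizer of $F_{c_i}$ of the same kind. Apply Theorem 1 on $[c_i-\varepsilon',c_i+\varepsilon']$ with accuracy $\varepsilon'/2$. The estimate is close to the first kind at the left end, to the second kind at the right end, and to one of them throughout. ∎

At $\gamma=10$, the value used in the figures of [1], the limiting jump of $Q$ at the first transition exceeds $0.72$. At the second, $R$ rises and $\Delta$ falls by more than $0.77$. If instead $\alpha$ is large and $\eta$ is varied, the transitions lie at $\eta=\frac12\ln(\alpha/c_i)+o(1)$.

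### 5.2 Hard Selection

Define
$$\alpha_h=(6-4\sqrt2)\,\sqrt{\pi\eta}\;\ln\eta\;\exp\big(3\eta-2\sqrt{2\gamma\eta}+\gamma\big).\tag{15}$$

**Theorem 3.** *Fix $\gamma>0$ and $0<\varepsilon<1/2$, and write $r=\cos\pi\Phi$ for the hard estimate.*

**(a)** *For every $\eta\in\mathbb R$ and every sufficiently large $\alpha$, with high probability the estimate is nonzero and $r>1-\varepsilon$.*

**(b)** *For every sufficiently large $\eta$, the following holds with high probability, simultaneously for all $\alpha$ in any fixed bounded subset of $[e^{2\eta},\infty)$:*

- *$|r|<\varepsilon$ if $\alpha\le(1-\varepsilon)\alpha_h$;*
- *$r>1-\varepsilon$ if $\alpha\ge(1+\varepsilon)\alpha_h$;*
- *one of these two inequalities holds in between;*
- *$|\gamma Q/(2\eta)-1|<\varepsilon$ throughout.*

The proof is in Appendix D. By (b), a single example turns an almost orthogonal estimate into an almost parallel one. The estimate nevertheless remains far too long.

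Part (a) contradicts the finite critical $\eta$ at $\alpha=\infty$ reported in [1, section 5.2 and Fig. 7]. Discarding every example is not optimal for large $\alpha$. Selecting a remote Gaussian tail gains an amount proportional to $\alpha$, at a cost of order $\ln\alpha$.

Soft selection is still the better method, since it needs order $\rho^{-2}$ examples per dimension against $\rho^{-3+o(1)}$. The first order is optimal. For uniformly random $b$, the mutual information between $b$ and the data is at most $n$ times the $\chi^2$-divergence of one example from pure noise, which is $n\rho^2(e^\gamma-1)$. The entropy inequality and $\mathbb Ee^{tu\cdot b}\le e^{t^2/2N}$ then give $\mathbb E\cos\pi\Phi\le\sqrt{2c(e^\gamma-1)}$ for every estimator.

First order transitions in optimal learning of mixtures were predicted in [10, 11]. A discontinuity of the maximum likelihood estimator was proved for tensor PCA in [12], also by applying a spherical ground state formula at fixed overlap. The bias of hard assignments at low signal strength is studied in [13]. In the present model the estimate is free to change its length, and this produces the transition at $c_1$.

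Our results concern the global optima, as does the theory in [1], and say nothing about whether the EM iteration finds them. Except in Theorem 3(a), the statements about the estimators require $\eta$ to be large, and we give no numerical bound on how large. In particular we do not claim that the limit describes the parameter values simulated in [1]. For $\gamma\le1$, jumps whose size vanishes as $\eta\to\infty$ are not excluded.

## Appendix A. Comparison with Gaussian processes

**Proof of Lemma 1.** Both potentials are 1-Lipschitz. Hence $M$ is $O(N^{-1/2})$-Lipschitz in the Gaussian variables, and changing one $V^\mu$ changes it by $O(1/N)$. Gaussian concentration and the bounded differences inequality give exponentially small deviation probabilities.

The objective is Lipschitz in $w$ with constant $C(1+\|X\|/\sqrt N)$, where $X$ is the data matrix. So $M$ is Lipschitz in $(R,\sqrt p)$, both with high probability and in expectation. A union bound over $n$ and a finite grid completes the proof. ∎

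**Proof of Lemma 2.** Write $t_\mu=s\,g_\mu\cdot u+\gamma RV^\mu-s^2/2$, and let $u$ range over the whole sphere. Compare the process $\sum v_\mu g_\mu\cdot u$ with $|v|\,g\cdot u+\sum v_\mu Z_\mu$. The increment variance of the second exceeds that of the first by
$$(|v|-|v'|)^2+2(|v||v'|-v\cdot v')(1-u\cdot u')\ge0 .$$
The Sudakov–Fernique inequality holds for processes with a common mean [14], so the second has the larger expected maximum. Now use $s|v||g|\le s^2|g|^2/(2\zeta)+\zeta|v|^2/2$ to obtain (2).

For (3), take $\zeta=s^2/2$ and use $U(t)\le U(0)+t_+$ and $\gamma R\le\sqrt\gamma s\le s^2/8$. For large $s$,
$$\mathbb E(sZ-s^2/8)_+\le se^{-s^2/128}\le e^{-s^2/200}.\qquad∎$$

**The range of (4).** By rotation invariance, the linear term of $W$ is asymptotically a field of strength $\sqrt{K_1}$. Since $K(1)-K(q)\le K'(1)(1-q)$, the Sudakov–Fernique inequality gives $\mathbb E\max W\le\sqrt{K'(1)}$. If two processes are built from the same Gaussian tensors, their expected maxima therefore differ by at most
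$$\Big(\sum_kk\big(K_k^{1/2}-\tilde K_k^{1/2}\big)^2\Big)^{1/2}.\tag{16}$$
So the left side of (4) is continuous under truncation of the series.

On the right side, truncation to $\tilde K$ lowers the bracket by at most $L(0)(K-\tilde K)'(1)$. Concavity gives $L(q)\ge(1-q)L(0)$, and hence
$$K'(0)L(0)+\int_0^1K''L\ge L(0)\,[K(1)-K(0)].\tag{17}$$
This bounds $L(0)$ for near-minimizers, so the right side is continuous too.

**Proof of Lemma 3.** Expand $f$ in orthonormal Hermite polynomials of $z$, with coefficients $f_k(y)$. The $k$-th coefficient of $K_f$ is $\alpha\,\mathbb Ef_k^2$ for $k\ge1$. This gives the formula for $K_f'(1)$, and (6) follows from (16).

We first pass to a net. Let $u,u'$ be at angle $\vartheta$, and let $u_t$ be the unit speed geodesic between them. As in the Maurey–Pisier argument [15], $g\cdot u_t$ and $g\cdot\dot u_t$ are independent standard Gaussians. Hence for $k\ge2$,
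$$\mathbb E|X(u)-X(u')|^k\le\vartheta^kA^{k-2}\,\mathbb E(\partial_zf)^2\,\mathbb E|Z|^k .$$
For $0\le t\le1/(\vartheta A)$, it follows that
$$\ln\mathbb Ee^{t(X(u)-X(u'))}\le Ct^2\vartheta^2\,\mathbb E(\partial_zf)^2 .$$
Take $1/t=\vartheta(A+\sqrt{K_f'(1)})$. Over any $e^{N\Sigma}$ pairs at angle at most $\vartheta$, the expected maximal increment of $N^{-1}\sum X_\mu$ is then at most
$$\vartheta\big(A+\sqrt{K_f'(1)}\big)(\Sigma+C).$$
Sum this bound along nets of mesh $2^{-k}\delta$, which have at most $(3\cdot2^k/\delta)^N$ points. Restricting the maximum to the coarsest net costs at most $C\delta(A+\sqrt{K_f'(1)})\ln(1/\delta)$. The same holds for the Gaussian process with covariance $K_f/N$.

On this net, replace the maximum by $(\beta N)^{-1}\ln\sum_u\exp(\beta\sum_\mu X_\mu(u))$. The cost is at most $\ln(3/\delta)/\beta$. Following Lindeberg's method [16], replace the $X_\mu$ one at a time by Gaussian processes with the same covariance.

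Let $\langle\cdot\rangle$ be the Gibbs average defined by the other terms. Expand $t\mapsto\ln\langle e^{t\beta X}\rangle$ to second order at 0. The expectations of these terms depend only on the covariance of $X$. For $0\le t\le1$, the third derivative is a third cumulant under the tilted measure. Its modulus is at most
$$8\beta^3\langle|X|^3e^{\beta|X|}\rangle\langle e^{\beta|X|}\rangle\le8\beta^3\langle|X|^3e^{2\beta|X|}\rangle,$$
by Jensen's inequality and Chebyshev's association inequality.

The law of $X(u)$ does not depend on $u$. For the Gaussian replacement, the expectation of this bound is at most $C\beta^3(\mathbb EX^2)^{3/2}\le C\beta^3\mathbb E|X|^3$, because $\beta^2\mathbb EX^2\le1$. Summing over $\mu$ and applying (4) gives (5). ∎

## Appendix B. Free energy for soft selection

We prove Theorem 1. Let $Y=\rho(e^t-1)$, so that $U_s=\ln(1+Y)$, and assume $\rho\le1/2$. Constants may depend on $\gamma$ and $I$, but not on $\eta$.

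**Long vectors.** We have $\mathcal L_s(0)=0$. For $s\ge25\sqrt\eta$, inequality (3) gives $\mathbb EM\le2$, so these vectors are not maximizers.

Now let $2\le s\le25\sqrt\eta$. Since $U_s'(t+x)\le e^xU_s'(t)$ for $x\ge0$,
$$U_s^\zeta(t)=\max_{0\le x\le\zeta}\Big[U_s(t+x)-\frac{x^2}{2\zeta}\Big]\le U_s(t)+\frac\zeta2e^{2\zeta}U_s'(t)^2 .$$
We also have
$$\ln(1+Y)\le Y-\frac{Y^2}{2(1+Y_+)},\qquad U_s'^2=\Big(\frac{Y+\rho}{1+Y}\Big)^2\le\frac{8Y^2}{1+Y_+}+8\rho^2 .$$
With $\zeta=1/20$ these give
$$U_s^\zeta\le Y-\frac{Y^2}{4(1+Y_+)}+\frac{\rho^2}4 .$$

In (2) we have $t=sZ+\gamma RV-s^2/2$, so $\mathbb EY\le\rho^2(e^{\sqrt\gamma s}-1)$. Consider the event $\{V=0,\ Z\ge s\}$. On it $Y\ge\rho e^t/2$. Since $\rho e^{s^2/625}\le1$, we also have $Y/(1+Y)\ge\rho e^{s^2/625}/4$ there. The integral of $e^t$ over the event is $(1-\rho)/2\ge1/4$. Therefore
$$\mathbb EM\le10s^2+c\big[e^{\sqrt\gamma s}-e^{s^2/625}/128\big].$$
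This is below $-1$ for $s\ge s_0(\gamma,I)$. Enlarge $s_0$ so that all maximizers of $F_c$, $c\in I$, also have $s\le s_0$.

**Bounded vectors.** For $s\le s_0$, all exponential moments of $t$ are uniformly bounded. Hence
$$\mathbb EY=\rho^2(e^{\gamma R}-1),\qquad\mathbb EY^2=\rho^2(e^{\gamma Q}-1)+O(\rho^3),\qquad\mathbb E|Y|^3=O(\rho^3).$$
So $\alpha\,\mathbb EU_s$ equals the middle term of (7) up to $O(\rho)$.

Apply Lemma 3 to $f(z,y)=U_s(\sqrt p\,z+y)$. Both $A$ and $K_f'(1)$ are bounded. Since $|U_s|\le\min(2|Y|,|t|)$, the last term of (5) is $O(\rho)$ at fixed $\beta$. Choosing first $\delta$ small, then $\beta$ large and finally $\eta$ large makes (5) arbitrarily small.

By (6), replacing $f$ with $\tilde f=Y$ changes $\mathcal E$ by $O(\rho)$, since $\mathbb E(\partial_zf-\partial_zY)^2=O(\rho^4)$. A Gaussian integral gives
$$K_{\tilde f}(q)=c\,(1-\rho+\rho e^{2\gamma R})\,e^{\gamma Q}e^{p(q-1)}+\text{const}.$$
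Thus $\mathcal E(K_f)=\sqrt{ce^{\gamma Q}}\,E(p)+O(\rho)$.

It follows that $M-Q/2$ is arbitrarily close to $F_c$, uniformly for $s\le s_0$ and $c\in I$. Both assertions of Theorem 1 follow by compactness. ∎

## Appendix C. The ground state for an exponential covariance

We prove Lemma 4. We verify a one-step solution by the convex optimality test of [8, 9]. The substitution $\Psi(x)=pL(1-x/p)$ turns (4) into
$$2E(p)=\inf_\Psi\Big[e^{-p}\Psi(p)+\int_0^p\Big(e^{-x}\Psi+\frac1\Psi\Big)dx\Big],\tag{18}$$
over positive, nondecreasing, concave $\Psi$. The functional is strictly convex.

For a candidate $\Psi_*$, let $\Gamma(t)$ be the first variation in the direction $\min(\cdot,t)$. Then
$$\Gamma(0)=0,\qquad\Gamma'(t)=e^{-t}-\int_t^p\Psi_*^{-2},\qquad\Gamma''=\Psi_*^{-2}-e^{-t},$$
and $\Gamma'(0)$ is the variation in the direction 1. These directions generate the admissible cone.

Suppose that $\Psi_*$ is affine on $[0,a]$ and constant afterwards. It is then optimal if $\Gamma'(0)=0$, $\Gamma(a)=0$ and $\Gamma\ge0$. In that case the variation in the direction $\Psi_*$ vanishes, so $E=\int_0^p\Psi_*^{-1}$. For $p\le1$, the constant $\sqrt p$ passes this test.

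**The broken branch.** For $a>0$, let $\Psi_*$ rise affinely from $\psi e^{-\ell}$ to $\psi$ on $[0,a]$, and equal $\psi$ on $[a,p]$. The definitions of $m$ and $\psi$ give $\Gamma'(0)=\Gamma'(a)=0$.

The condition $\Gamma(a)=0$ then says that the densities proportional to $\Psi_*^{-2}$ and $e^{-t}$ on $[0,a]$ have equal means. The values of $1-2\,\text{mean}/a$ for these densities are the two sides of the first equation in (8). By likelihood ratio ordering, they increase strictly from 0 to 1 in $\ell$ and $a$, respectively. So $\ell(a)$ is well defined and continuous.

On $[0,a]$, the function $\Gamma''$ has the sign of the strictly convex function $e^{t/2}-\Psi_*(t)$. Rolle's theorem gives it two interior zeros, so its signs are $+,-,+$. An interior zero of $\Gamma$ would force a third zero of $\Gamma''$. Hence $\Gamma>0$ on $(0,a)$.

Moreover $\Gamma''(a)>0$. This means $m<1$, and it implies $\Gamma''>0$ on $[a,p]$. Thus $\Psi_*$ is the unique minimizer, and (9) follows.

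Uniqueness also shows that $a\mapsto p$ is injective. This map is continuous with limits 1 and $\infty$, so it is an increasing bijection.

**Monotonicity of $m$.** For some $k>0$, the function $\tilde\Gamma(x)=e^a\Gamma(a-x)$ solves
$$\tilde\Gamma''=(\sqrt m-kx)^{-2}-e^x,\qquad\tilde\Gamma(0)=\tilde\Gamma'(0)=0 .$$
Continue it to $[0,\sqrt m/k)$. By the sign pattern above, it is nonnegative and $a$ is its only positive zero.

At fixed $m$ and $x>0$, the solution increases strictly with $k$. So two values of $a$ with the same $m$ have the same $k$, and hence coincide. Thus $m(a)$ is continuous and injective. It is less than 1 and tends to 1 as $a\to0$, so it decreases.

**The remaining bounds.** For $p'$ near $p$, extend or shorten the constant part of $\Psi_*$. This gives
$$2E(p')\le2E(p)+(p'-p)/\psi(p).$$
Exchanging $p$ and $p'$ yields $2E'=1/\psi$. The trial functions $k(1+x)$ in (18) give $E^2\le2\ln(1+p)$.

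Since $1/\psi=e^{-p/2}\chi$, we have $dh=e^{-p/2}d\chi$. So $h$ and $\chi$ decrease up to $p=1$ and increase afterwards, with $h(1)=2$ and $\chi(1)=\sqrt e$. This gives $h\ge2$ and $\psi\le e^{(p-1)/2}$. Integrating $E'$ then gives the lower bound on $E$. For $p>1$ we also have $\psi^2=ae^\ell/(1-e^{-a})>1$.

Finally, comparison of Taylor coefficients gives $3\sinh x\le x(2+\cosh x)$. At $x=a/2$ and $x=\ell$, this shows that the common value in the first equation of (8) lies between $\frac23\tanh(a/4)$ and $\ell/3$. ∎

## Appendix D. Free energy and order parameters for hard selection

**Proof of Theorem 3(a).** Let $P(w)=\mathbb E(t_\mu(w)-\eta)_+$. This is a continuous function of $(R,Q)$, and it is strictly increasing in $R$ at fixed $Q>0$. It equals $U_h(0)$ at $w=0$ and tends to zero at infinity.

Its supremum exceeds $U_h(0)$. This is clear for $\eta\ge0$. For $\eta<0$ it follows from $P\ge\gamma\rho R-\gamma Q/2-\eta$. Hence all maximizers of $P$ are positive multiples of $b$.

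By (1) and the law of large numbers, the estimate satisfies $\mathcal L_h\ge\alpha\max P-O(\ln\alpha)$. So (3) bounds its length independently of large $\alpha$. On this bounded set, (2) with $\zeta=\alpha^{-1/2}$ gives $\mathcal L_h\le\alpha P+O(\sqrt\alpha)$. The estimate thus maximizes $P$ up to $O(\alpha^{-1/2})$, and compactness gives the claim. ∎

**Proof of Theorem 3(b).** Below, $o(1)$ and $\sim$ refer to $\eta\to\infty$, uniformly in $\alpha\ge e^{2\eta}$. Let $\varphi$ and $H$ be the Gaussian density and tail. As $\tau\to\infty$,
$$H(\tau)\sim\frac{\varphi(\tau)}\tau,\qquad\Lambda(\tau):=\mathbb E(Z-\tau)_+\sim\frac{\varphi(\tau)}{\tau^2},\qquad\mathbb E(Z-\tau)_+^2\sim\frac{2\varphi(\tau)}{\tau^3}.$$
For $w=su/\sqrt\gamma$ with $|u|=1$, we have $U_h(t_\mu)=s(x_\mu\cdot u-\tau)_+$, where $\tau=s/2+\eta/s$.

*Step 1: the length.* Put $P_*=e^{-\eta}/\sqrt{4\pi\eta}$, and note that $\ln\alpha+\eta^2=o(\alpha P_*)$. Testing a fixed $u\perp b$ with $s=\sqrt{2\eta}$ shows that the estimate has $\mathcal L_h\ge(1-o(1))\alpha P_*$. By (3), it has $s\le25\sqrt\eta$.

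In this range use (2) with $\zeta=1/\eta$. Put
$$\eta'=\eta-\zeta/2,\qquad\tau'=s/2+\eta'/s,\qquad\omega=s/2-\eta'/s,$$
so that $\tau'^2=2\eta'+\omega^2$ and $s=\tau'+\omega$. For the informative examples use $x_+\le e^x$. Then
$$\mathbb EM\le O(\eta^2)+\alpha\rho e^{\sqrt\gamma s-\eta'}+\alpha s\Lambda(\tau')\le\alpha P_*\Big[\Big(1+\frac{|\omega|}{\sqrt{2\eta'}}\Big)e^{-\omega^2/2}+o(1)\Big].$$
Hence the estimate has $\omega=o(1)$, that is,
$$s=\sqrt{2\eta}+o(1),\qquad\tau^2=2\eta+o(1).$$
This proves the statement about $Q$. The rest of the proof is uniform over such $s$.

*Step 2: reduction to a Gaussian process.* Put
$$\kappa=\alpha H(\tau)\ge\frac{e^\eta}{C\sqrt\eta},\qquad\sigma^2=\alpha\,\mathbb E(Z-\tau)_+^2\sim\frac\kappa\eta .$$
At overlap $u\cdot b=r$, apply Lemma 3 to
$$f=\big(\sqrt{1-r^2}\,z+r\,g\cdot b+\sqrt\gamma\,rV-\tau\big)_+ .$$
We have $\rho H(\tau-\sqrt\gamma)\le e^{-\eta/2}H(\tau)$. The overshoot of a Gaussian above a level $x>0$ is dominated by an exponential variable of rate $x$. Therefore $K_f'(1)\le2\kappa$ and $\alpha\,\mathbb E|X|^3e^{2|X|}\le C\kappa$.

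With $\beta=\kappa^{-1/3}$ and $\delta=\kappa^{-1/6}$, the error in (5) is $O(\kappa^{1/3}\ln\kappa)$. By (6), setting $V=0$ in the covariance costs at most $e^{-\eta/4}\sqrt\kappa$. Thus
$$\frac Ms=\alpha\Lambda(\tau)+D(r)+\mathcal G(r)+O(e^{-\eta/7}\sigma),\qquad D(r)=\alpha\rho\big[\Lambda(\tau-\sqrt\gamma r)-\Lambda(\tau)\big].\tag{19}$$
Here, after rescaling (4),
$$2\mathcal G(r)=\inf_L\Big[K'(r^2)L(r^2)+\int_{r^2}^1\Big(K''L+\frac1L\Big)dq\Big],\tag{20}$$
and $K(q)$ is $\alpha$ times the covariance of $(Z-\tau)_+$ and $(Z'-\tau)_+$ for standard Gaussians of correlation $q$. In particular $K(0)=0$, $K(1)\sim\sigma^2$ and $K'(1)=\kappa$.

The tolerance in (1) is also $O(e^{-\eta/7}\sigma)$. So the overlap of the estimate maximizes $D+\mathcal G$ up to this error.

*Step 3: the noise.* The trial functions $L=k(1-q+\delta)$, with $k$ optimized, give
$$\mathcal G(r)^2\le(\sigma^2+\delta\kappa)\ln\Big(1+\frac{1-r^2}\delta\Big).\tag{21}$$

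Conversely, let $\delta\le1-r^2$, take any admissible $L$, and put $k=L(1-\delta)/\delta$. Concavity and monotonicity give $L\ge k\min(1-q,\delta)$ everywhere, and $L\le k(1-q)$ for $q\le1-\delta$. Use the first bound in the linear terms of (20) and the second in $1/L$. This gives
$$\mathcal G(r)^2\ge[K(1)-K(1-\delta)]\ln\frac{1-r^2}\delta.\tag{22}$$
Gaussian hypercontractivity [17] states that $\mathbb Ef(Z)f(Z')\le\|f\|_{1+q}^2$ for $0\le q\le1$. With Hölder's inequality it yields $K(1-\delta)\le\sigma^2H(\tau)^{\delta/2}$.

Take $\delta=1/(\eta\ln\eta)$ in (21) and $\delta=(\ln\eta)/\eta$ in (22). Put $\mathcal G_*=\sigma\sqrt{\ln\eta}$ and $r_*=1-1/(\sqrt\eta\ln\eta)$. Call the region $1-r\le(\ln\eta)/\sqrt\eta$ the *cap*. We obtain
$$\mathcal G(0)\sim\mathcal G_*,\qquad\mathcal G(r_*)\sim\max_{\rm cap}\mathcal G\sim\mathcal G_*/\sqrt2.\tag{23}$$

A finer comparison with $r=0$ is also needed. Restricting $L$ from $[0,1]$ to $[r^2,1]$ does not increase the linear terms of (20), because $L$ is nonincreasing. It lowers $\int1/L$ by at least $r^2/L(0)$. Bounding $L(0)$ by (17) gives
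$$\mathcal G(0)-\mathcal G(r)\ge\frac{r^2K(1)}{4\mathcal G(0)}\ge\frac{r^2\mathcal G_*}{5\ln\eta}.\tag{24}$$

*Step 4: the signal.* The function $D$ is increasing, $D(0)=0$, and
$$D(r_*)\sim D(1)\sim\alpha\rho\,\varphi(\tau)\,\tau^{-2}e^{\sqrt\gamma\tau-\gamma/2}.$$
Consequently,
$$\frac{D(1)^2}{\mathcal G_*^2}\sim\frac{\alpha\,e^{-3\eta+2\sqrt{2\gamma\eta}-\gamma}}{4\sqrt{\pi\eta}\,\ln\eta}=\Big(1-\frac1{\sqrt2}\Big)^2\frac\alpha{\alpha_h}.\tag{25}$$
Since $\Lambda(t+x)\le e^{-tx}\Lambda(t)$ for $t,x\ge0$, outside the cap we have
$$D(r)\le2\eta^{-\sqrt\gamma}D(1).\tag{26}$$

*Step 5: comparison.* Let $\alpha\le2\alpha_h$. By (24)–(26), every $r$ outside the cap with $|r|\ge\varepsilon$ is worse than $r=0$ by at least $\varepsilon^2\mathcal G_*/(6\ln\eta)$. This exceeds the error in (19). So the estimate has $|r|<\varepsilon$ or lies in the cap.

By (23) and (25),
$$\max_{\rm cap}(D+\mathcal G)\sim\mathcal G_*\Big[\frac1{\sqrt2}+\Big(1-\frac1{\sqrt2}\Big)\sqrt{\frac\alpha{\alpha_h}}\,\Big].$$
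By (23), (24) and (26), the maximum outside the cap is $(1+o(1))\mathcal G_*+o(D(1))$. So the cap loses when $\alpha\le(1-\varepsilon)\alpha_h$ and wins when $\alpha\ge(1+\varepsilon)\alpha_h$, in each case by at least a fixed multiple of $\mathcal G_*$. ∎
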